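\documentclass{scrartcl}
\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage{enumerate,amsmath,amssymb,amsthm,hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}
\numberwithin{equation}{section}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb{R}}

\title{On the Banach spaces in which the alternating algorithm converges linearly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent\textbf{\textsf{Abstract.}} We show that a uniformly convex and uniformly smooth Banach space in which the alternating algorithm converges linearly for all pairs of closed subspaces with closed sum is isomorphic to a Hilbert space. The constants may depend on the pair and on the initial point, and one of the subspaces may be taken to be a line. The same conclusion follows from linear convergence of iterated Bregman projections, and from linear Bregman regularity of all such pairs. If the type and cotype indices of the space are $\sigma<\rho$, we show that no renorming improves the worst-case rate beyond $n^{-(\sigma-1)/(\rho-\sigma)}$. This rate is achieved by every norm which is $\sigma$-smooth and $\rho$-convex.
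\end{abstract}

\section{Introduction}

Let $X$ be a uniformly convex and uniformly smooth real Banach space. For a closed subspace $M$, let $P_Mx$ be the point of $M$ nearest to $x$. Given two closed subspaces $M$ and $N$, the \emph{alternating algorithm} is the iteration
\begin{equation}\label{eq:alg}
x_0:=x,\qquad x_{2n+1}:=(I-P_M)x_{2n},\qquad x_{2n+2}:=(I-P_N)x_{2n+1}.
\end{equation}
In Hilbert spaces its convergence goes back to J.~von~Neumann~\cite{vN}, and R.~A.~Hirschfeld asked in~\cite{Hir} whether it distinguishes these spaces from all others. It does not, as V.~Klee~\cite{Kle} and W.~J.~Stiles~\cite{Sti} showed. F.~Deutsch proved in~\cite{Deu} that $x_n$ tends to
\[
\bar x:=(I-P_{M+N})x
\]
in every space $X$ as above, provided that $M+N$ is closed. A.~Pinkus extended this to several subspaces in~\cite{Pin} and asked for the rate of convergence.

For two subspaces of a Hilbert space the rate is well understood. If the sum is closed, the convergence is \emph{linear}, that is, $\|x_n-\bar x\|\le Cq^n$ for some $q<1$. Otherwise it can be arbitrarily slow; see~\cite{BDH}, and~\cite{BGM} for versions concerning linear projections in Banach spaces. The nonlinear situation was taken up by C.~Bargetz and E.~Medjic in~\cite{BM}. They passed to iterated Bregman projections in the dual space and introduced \emph{linear Bregman regularity} of a pair of subspaces as a sufficient condition for linear convergence in spaces of power type. One class of spaces emerges from their work in which a closed sum is enough.

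\begin{theorem}[{Proposition~3.5, Corollaries~4.7 and~5.5 in~\cite{BM}}]\label{thm:BM}
Let $X$ be $2$-convex and $2$-smooth and let $M+N$ be closed. Then $(M,N)$ is linear Bregman regular, and both the iterated Bregman projections (with exponent $2$) and the alternating algorithm converge linearly.
\end{theorem}

As is noted in~\cite{BM}, every space covered by this theorem is isomorphic to a Hilbert space. That article also contains a pair in $\ell_3^3$ which is not linear Bregman regular. Such an example concerns one particular norm, and the defect disappears after renorming. This suggests a quantitative form of Hirschfeld's question. \emph{Is there a space, not isomorphic to a Hilbert space, which has a norm for which one of the conclusions of Theorem~\ref{thm:BM} holds for all pairs with closed sum? If not, how good a rate can a well-chosen norm provide?}

We show that there is no such space (Theorem~\ref{thm:A} and Corollary~\ref{cor:char}). Thus \emph{linear} convergence does characterise Hilbert spaces, up to isomorphism. For the second question, suppose that the type index $\sigma$ of $X$ is smaller than its cotype index $\rho$. We show in Theorem~\ref{thm:B} that, whatever the norm and the null sequence $(\varepsilon_n)$, there are a closed subspace $M$, a line $N$ and a point $x$ with
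\[
\|x_n-\bar x\|\ge\varepsilon_n\,n^{-(\sigma-1)/(\rho-\sigma)}\qquad\text{for infinitely many }n.
\]
The exponent is exact for $\sigma$-smooth and $\rho$-convex norms. For iterated Bregman projections, with the error measured by the Bregman distance, the corresponding exponent is $\sigma/(\rho-\sigma)$. These results cannot be obtained from pairs of finite-dimensional subspaces, all of which may converge linearly; see Example~\ref{ex}.

If $N$ is a line, the algorithm reduces to the iteration of a map of an interval, and we observe that such a map has a slowest orbit. A Baire category argument then reduces both lower bounds to finite-dimensional perturbation problems. One of these is solved at a point of second order differentiability of the dual norm. Using such points to detect Hilbertian structure is a known idea; see, for instance, the proof by N.~Borchard and G.~Wachsmuth~\cite{BW} that a strongly convex function with Lipschitz derivative exists only on isomorphs of Hilbert spaces. In our setting no such bounds on the norm are given. The other problem is solved with a stabilisation principle of E.~Odell, H.~P.~Rosenthal and Th.~Schlumprecht~\cite{ORS}. The matching upper bound follows from the usual descent argument for alternating minimisation, cf.~\cite{Both}.

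\section{Preliminaries and Notation}

All spaces are real. Unless stated otherwise, $X$ is uniformly convex and uniformly smooth. It is called \emph{$\rho$-convex} if its modulus of convexity is at least $c\varepsilon^\rho$, and \emph{$\sigma$-smooth} if its modulus of smoothness is at most $C\tau^\sigma$. The letters $c$ and $C$ stand for positive constants which may change from line to line, and $p^*$ is the exponent conjugate to $p$.

For $x\ne0$ let $Jx$ be the functional of norm one with $\langle Jx,x\rangle=\|x\|$. The mapping $J$ is the derivative of the norm and is continuous. We have $P_Mx=0$ if and only if $Jx\in M^\perp$. For the sequence~\eqref{eq:alg} we write
\[
\Delta_n:=\|x_n\|-\|\bar x\|,\qquad\text{so that}\qquad 0\le\Delta_n\le\|x_n-\bar x\|.
\]

Let $\sigma(X)$ be the supremum of the Rademacher types of $X$ and $\rho(X)$ the infimum of its cotypes. These indices are isomorphic invariants, and under our assumptions $1<\sigma(X)\le2\le\rho(X)<\infty$. We collect the results from the local theory which we use.

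\begin{theorem}\label{thm:local}
Let $X$ be infinite-dimensional.
\begin{enumerate}[(i)]
\item If $X$ is not isomorphic to a Hilbert space, it has finite-dimensional subspaces of arbitrarily large Banach--Mazur distance from Euclidean space.
\item The spaces $\ell_2$, $\ell_{\sigma(X)}$ and $\ell_{\rho(X)}$ are finitely representable in $X$.
\item $\sigma(X^*)=\rho(X)^*$ and $\rho(X^*)=\sigma(X)^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assertion (i) follows from Kwapie\'n's theorem~\cite{Kwa}. Assertion (ii) combines the theorems of Dvoretzky and of Maurey and Pisier; see~\cite{MP,MS}. Assertion (iii) holds since $X$ is $K$-convex; see~\cite{Pis}.
\end{proof}

\begin{theorem}[{Second Stabilization Principle in~\cite{ORS}}]\label{thm:ORS}
For all $C,\varepsilon>0$ and $k\in\mathbb N$ there is an $m\in\mathbb N$ with the following property. Let $F$ be an $m$-dimensional normed space with a basis of constant at most $C$. Then every $C$-Lipschitz function on $F$ oscillates by less than $\varepsilon$ on the unit sphere of the span of some block basis of length $k$.
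\end{theorem}

We also use Alexandrov's theorem~\cite{Ale} that a convex function on $\R^d$ has a second order Taylor expansion at almost every point.

Finally, we need a topology on the set $\mathcal G$ of closed subspaces of $X$. We take the Wijsman topology, the weakest one for which all functions $M\mapsto\dist(x,M)$ are continuous. The following facts are known, cf.~\cite{Beer,Tsu}, and have short proofs in our situation.

\begin{lemma}\label{lem:wijsman}
If $M_i\to M$ and $x_i\to x$, then $P_{M_i}x_i\to P_Mx$. If $X$ is separable, then $\mathcal G$ is completely metrisable.
\end{lemma}

\begin{proof}
Choose $m_i\in M_i$ with $m_i\to P_Mx$. The norms of $x_i-m_i$ and $x_i-P_{M_i}x_i$ tend to $\dist(x,M)$. Their midpoint has norm at least $\dist(x_i,M_i)$, which has the same limit. By uniform convexity, $m_i-P_{M_i}x_i\to0$.

Let $(z_l)$ be dense in $X$. By the first part, the metric $\sum_l2^{-l}\min\{1,\|P_Mz_l-P_{M'}z_l\|\}$ induces the topology. For a Cauchy sequence $(M_i)$ the limits $m_l=\lim_iP_{M_i}z_l$ exist. Hence $\dist(\cdot,M_i)$ converges pointwise to a continuous seminorm $q$ with $q(z_l)=\|z_l-m_l\|$ and $q(m_l)=0$. For $M=\ker q$ we have $q\le\dist(\cdot,M)$ and $\dist(z_l,M)\le q(z_l)$. Therefore $M_i\to M$.
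\end{proof}

\section{Slow pairs of subspaces}

\begin{definition}
A \emph{configuration} in $X$ is a triple $\Gamma=(e,M,u)$ consisting of a vector $e\neq0$, a closed subspace $M$ and a vector $u\notin M$ such that $Je$ vanishes on $M$ and on $N:=\R u$. For $a\in\R$ we define $h(a)$, $\psi(a)$ and $s(a)$ by
\[
h(a)=(I-P_M)(e+au),\qquad\psi(a)=\|h(a)\|-\|e\|,\qquad P_Nh(a)=s(a)u.
\]
\end{definition}

The sum $M+N$ is closed, and $e$ is the unique point of least norm in $e+M+N$. Hence the convex function $\psi$ vanishes at $0$ and is positive elsewhere. As $Jh(a)\in M^\perp$, the number $\langle Jh(a),u\rangle$ is a subgradient of $\psi$ at $a$. It depends continuously on $a$, so $\psi$ is continuously differentiable with
\begin{equation}\label{eq:deriv}
\psi'(a)=\langle Jh(a),u\rangle.
\end{equation}
In particular, $\psi'(a)>0$ and $s(a)>0$ for $a>0$. Therefore
\[
T\colon[0,1]\to[0,1],\qquad T(a):=\max\{a-s(a),0\},
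\]
is continuous and satisfies $T(0)=0$ and $T(a)<a$ for $a>0$. We put $I_b:=[T(b),b]$ and
\[
\Lambda_n:=\sup_{0<b\le1}\ \min_{a\in I_b}T^n(a),\qquad A_n:=\Lambda_n\dist(u,M),\qquad B_n:=\psi(\Lambda_n).
\]
For $0<b\le1$, $\gamma>0$ and $0<\theta<1$, it is immediate that
\begin{align}
s(a)\le\gamma\ \text{ on }[0,b]\quad&\Longrightarrow\quad\Lambda_n\ge b-(n+1)\gamma,\label{eq:add}\\
s(a)\le(1-\theta)a\ \text{ on }[0,b]\quad&\Longrightarrow\quad\Lambda_n\ge\theta^{n+1}b.\label{eq:mult}
\end{align}

An individual orbit may jump over the places where $T$ moves slowly, or may terminate. The next lemma provides one orbit which is slowed down by all of these places.

\begin{lemma}\label{lem:slowest}
For every configuration there is an $x\in e+N$ such that the sequence~\eqref{eq:alg} satisfies $\bar x=e$ and
\[
\|x_{2n+1}-\bar x\|\ge A_n,\qquad\Delta_{2n+1}\ge B_n\qquad\text{for all }n.
\]
\end{lemma}

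\begin{proof}
For each $b$ the sequence $T^m(b)$ decreases to $0$, the only fixed point. The interval $T^m(I_b)$ contains $[T^{m+1}(b),T^m(b)]$. Hence every point of $(0,b]$ lies on the orbit of a positive point of $I_b$. By induction, given $b_1\ge\dots\ge b_k>0$, there is a positive point of $I_{b_1}$ whose orbit meets each of $I_{b_1},\dots,I_{b_k}$.

If $T^m(a)\in I_b$, then $T^n(a)\ge T^{n+m}(a)\ge\min_{I_b}T^n$ for all $n$. So the closed sets
\[
\{a\in[0,1]\colon T^n(a)\ge\min\nolimits_{I_b}T^n\},\qquad n\ge0,\quad0<b\le1,
\]
have the finite intersection property. Let $a$ belong to all of them. Put $a_n=T^n(a)$, so that $a_n\ge\Lambda_n$, and let $x=e+au$.

If $a_n=0$, then $A_n=B_n=0$. If $a_n>0$, then $a_{m+1}=a_m-s(a_m)$ for all $m<n$, and induction gives $x_{2n+1}=h(a_n)\in e+a_nu+M$. Both inequalities follow.
\end{proof}

We will perturb configurations inside auxiliary spaces which almost embed into $X$.

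\begin{definition}
Let $Y\subset X$ be finite-dimensional. An \emph{extension} of $Y$ is a finite-dimensional normed space $V\supset Y$ for which there are linear maps $S_i\colon V\to X$, equal to the identity on $Y$, with $\|S_iv\|\to\|v\|$ for all $v\in V$. A configuration $(e',M',u')$ in $V$ is \emph{$\varepsilon$-close} to a configuration $(e,M,u)$ in $Y$ if
\[
\|e'-e\|\le\varepsilon,\qquad\|u'-u\|\le\varepsilon,\qquad|\dist(y,M')-\dist(y,M)|\le\varepsilon\quad(y\in Y,\ \|y\|\le1).
\]
\end{definition}

Extensions inherit uniform convexity and uniform smoothness from $X$, so configurations in them make sense.

\begin{proposition}\label{prop:baire}
Let $X$ be separable with $\dim X\ge2$, and let $\lambda_{k,n},\mu_{k,n}\ge0$ be given. Call a configuration \emph{$k$-slow} if $A_n>\lambda_{k,n}$ and $B_n>\mu_{k,n}$ for some $n\ge k$. Assume that for every configuration $\Gamma$ in a finite-dimensional subspace $Y\subset X$, every $k$ and every $\varepsilon>0$, some extension of $Y$ contains a $k$-slow configuration which is $\varepsilon$-close to $\Gamma$. Then there is a configuration in $X$ which is $k$-slow for all $k$.
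\end{proposition}

\begin{proof}
By Lemma~\ref{lem:wijsman}, the configurations form a nonempty open subset of a closed subset of the completely metrisable space $X\times\mathcal G\times X$. Hence they form a Baire space. By the same lemma, $\psi(a)$ and $s(a)$ are jointly continuous in $(\Gamma,a)$. So $\min_{I_b}T^n$ is continuous in $\Gamma$, and $\Lambda_n$, $A_n$ and $B_n$ are lower semicontinuous. The set $U_k$ of $k$-slow configurations is therefore open. It remains to show that it is dense.

Every closed subspace is the limit of an increasing sequence of its finite-dimensional subspaces. So a nonempty open set $O$ of configurations contains some $\Gamma=(e,M,u)$ with $\dim M<\infty$. There are $\varepsilon>0$ and unit vectors $z_1,\dots,z_l$ such that $O$ contains every configuration for which $e$, $u$ and the numbers $\dist(z_j,M)$ are changed by less than $2\varepsilon$. Let $Y$ be spanned by $e,u,M,z_1,\dots,z_l$. Take an extension $V$, with maps $S_i$, and a $k$-slow configuration $\Gamma'=(e',M',u')$ in $V$ which is $\varepsilon$-close to $\Gamma$. For large $i$ the map $S_i$ is injective, and
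\[
M_i=S_iM',\qquad u_i=S_iu',\qquad e_i=(I-P_{M_i+\R u_i})S_ie'
\]
define a configuration $\Gamma_i$ in $X$.

The norms $\|S_i\,\cdot\,\|$ converge to the norm of $V$ uniformly on bounded sets, and best approximations in $V$ are unique. By compactness, $S_i^{-1}e_i\to e'$, and the functions $\psi$ and $s$ of $\Gamma_i$ converge uniformly on $[0,1]$ to those of $\Gamma'$. Moreover $\dist(S_iv,M_i)\to\dist(v,M')$ for every $v\in V$. Hence $\Gamma_i\in U_k$ for large $i$. As $S_i$ fixes $Y$, also $\Gamma_i\in O$ for large $i$.
\end{proof}

The extensions which we use are symmetric in the added variables. Their construction is a variant of that of the spreading models over a space in~\cite{ORS}. We write $v_1,w_1$ for the unit vector basis of $\ell_\rho^2$ and $v_2,w_2$ for that of $\ell_\sigma^2$.

\begin{lemma}\label{lem:sym}
Let $\ell_\rho$ and $\ell_\sigma$ be finitely representable in $X$. Every finite-dimensional $Y\subset X$ has an extension $V=Y\oplus\ell_\rho^2\oplus\ell_\sigma^2$ whose norm satisfies
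\begin{equation}\label{eq:sym}
\|y+\omega_1+\omega_2\|=\bigl\|\,y+\|\omega_1\|_\rho\,v_1+\|\omega_2\|_\sigma\,v_2\bigr\|\qquad(y\in Y,\ \omega_1\in\ell_\rho^2,\ \omega_2\in\ell_\sigma^2).
\end{equation}
The projection onto $Y$ along the other two summands is contractive.
\end{lemma}

\begin{proof}
For $r\in\{\rho,\sigma\}$, $d\in\mathbb N$ and $\delta>0$ there is an $m=m(r,d,\delta)$ with the following property. If $Z\subset X$ has dimension at most $d$ and $S\colon\ell_r^m\to X$ has norm at most $2$, then there is a linear isometry $\iota\colon\ell_r^2\to\ell_r^m$ with
\begin{equation}\label{eq:stab}
\bigl|\,\|z+S\iota\omega\|-\|z+S\iota\omega'\|\,\bigr|\le\delta\qquad(z\in Z,\ \|z\|\le1/\delta,\ \|\omega\|_r=\|\omega'\|_r=1).
\end{equation}
Indeed, the ball of radius $1/\delta$ in $Z$ has a $\delta/4$-net whose size is bounded in terms of $d$ and $\delta$. We apply Theorem~\ref{thm:ORS} successively to the functions $\omega\mapsto\|z+S\omega\|$ with $z$ in this net, noting that normalised block bases in $\ell_r$ are isometrically equivalent to the unit vector basis.

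Fix $\delta$, let $m=m(\rho,\dim Y+1,\delta)$, and choose $S\colon\ell_\rho^m\to X$ with $\|\omega\|_\rho\le\|S\omega\|\le2\|\omega\|_\rho$. First apply~\eqref{eq:stab} with $r=\sigma$ and $Z=Y+S(\ell_\rho^m)$ to an embedding of a sufficiently large $\ell_\sigma^{m'}$ with the same bounds. This gives a map $S''\colon\ell_\sigma^2\to X$. Then apply~\eqref{eq:stab} with $r=\rho$ and $Z=Y+\R S''v_2$ to $S$, and put $S'=S\iota$. For fixed $y,\omega_1,\omega_2$ and $\delta\to0$ we obtain
\begin{align*}
\|y+S'\omega_1+S''\omega_2\|&=\bigl\|y+S'\omega_1+\|\omega_2\|_\sigma S''v_2\bigr\|+O(\delta)\\
&=\bigl\|y+\|\omega_1\|_\rho S'v_1+\|\omega_2\|_\sigma S''v_2\bigr\|+O(\delta).
\end{align*}
Along some sequence $\delta\to0$ the left-hand sides converge to a seminorm on $V$ satisfying~\eqref{eq:sym}. It is invariant under a change of sign in any one of the three components, and so it dominates $\max\{\|y\|,\|\omega_1\|_\rho,\|\omega_2\|_\sigma\}$. This proves that it is a norm, as well as the last assertion.
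\end{proof}

\section{Lower bounds for the alternating algorithm}

We begin by estimating the length of a step when the dual norm has a second derivative.

\begin{lemma}\label{lem:second}
Let $(e,M,u)$ be a configuration in a finite-dimensional space $E$, with $\|e\|=1$, $f=Je$ and $M=\ker f\cap\ker g$ for some $g\in E^*$. Assume that there is a quadratic form $Q\ge0$ with $Q(g)>0$ and
\begin{equation}\label{eq:taylor}
\|f+\xi\|=1+\xi(e)+\tfrac12Q(\xi)+o(\|\xi\|^2)\qquad(\xi\in E^*,\ \xi\to0).
\end{equation}
Then $\psi(a)\ge ca^2$ for small $a>0$, and every $\xi\in E^*$ with $\xi(u)\ne0$ satisfies
\[
\limsup_{a\downarrow0}\frac{s(a)}a\le2\,\frac{|g(u)|}{|\xi(u)|}\sqrt{\frac{Q(\xi)}{Q(g)}}.
\]
\end{lemma}

\begin{proof}
Write $\psi=\psi(a)$ and let $z$ be either $h(a)$ or $h(a)-s(a)u$. Then $f(z)=1$ and $\|z\|\le1+\psi$. Hence $1+t\xi(z)\le(1+\psi)\|f+t\xi\|$ for all $t\in\R$ and $\xi\in E^*$. Taking $t=\pm\lambda\sqrt\psi$ with $\lambda>0$ fixed and using~\eqref{eq:taylor}, we get
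\[
|\xi(z-e)|\le\Bigl(\frac1\lambda+\frac\lambda2Q(\xi)+o(1)\Bigr)\sqrt\psi\qquad(a\downarrow0).
\]
Optimising over $\lambda$ yields $|\xi(z-e)|\le(\sqrt{2Q(\xi)}+o(1))\sqrt\psi$. For $\xi=g$ and $z=h(a)$ the left-hand side is $a|g(u)|$, and $g(u)\neq0$ since $u\notin M$. This proves the first claim. Applying the estimate to both choices of $z$ gives
\begin{equation}\label{eq:chord}
s(a)\,|\xi(u)|\le\bigl(2\sqrt{2Q(\xi)}+o(1)\bigr)\sqrt\psi.
\end{equation}

The functional $Jh(a)$ lies in $\spn\{f,g\}$ and tends to $f$. So it is a positive multiple of $f+tg$, where $t=t(a)\to0$. Evaluating at $h(a)$ gives $(1+\psi)\|f+tg\|=1+tg(e)+ta\,g(u)$. By~\eqref{eq:taylor},
\[
\psi\,\|f+tg\|=ta\,g(u)-\tfrac12t^2\bigl(Q(g)+o(1)\bigr)\le\frac{a^2g(u)^2}{2Q(g)+o(1)}.
\]
Together with~\eqref{eq:chord} this proves the second claim.
\end{proof}

\begin{theorem}\label{thm:A}
Let $X$ be a uniformly convex and uniformly smooth Banach space which is not isomorphic to a Hilbert space. Then there are a closed subspace $M$, a one-dimensional subspace $N$ and a point $x$ such that $\bar x\ne0$ and
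\[
\limsup_{n\to\infty}\|x_n-\bar x\|^{1/n}=\limsup_{n\to\infty}\Delta_n^{1/n}=1.
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:local}(i) we may pass to a separable subspace. By Lemma~\ref{lem:slowest} it suffices to verify the hypothesis of Proposition~\ref{prop:baire} for $\lambda_{k,n}=0$ and $\mu_{k,n}=(1-1/k)^n$. Let $\Gamma=(e,M,u)$ be a configuration in a finite-dimensional subspace $Y$, let $\varepsilon>0$, and choose $\theta\in(0,1)$ with $\theta^2>1-1/k$. It is enough to find an $\varepsilon$-close configuration with
\begin{equation}\label{eq:goal}
\psi(a)\ge ca^2\quad\text{and}\quad s(a)\le(1-\theta)a\qquad\text{for small }a>0.
\end{equation}
Indeed,~\eqref{eq:mult} then gives $A_n>0$ and $B_n\ge c\theta^{2n}$ for all $n$. Rescaling $e$ and $u$ by a common factor, we may assume $\|e\|=1$.

\emph{Step 1: enlarging $M$.} Put $f_0=Je$ and choose $g_0\in X^*$ which vanishes on $M$ and at $e$ and has $g_0(u)=1$. Let $\eta\in(0,\min\{\varepsilon,1/2\})$ be small, depending only on $\varepsilon$, $\|u\|$ and $\|g_0\|$ as specified in Step~3. Fix $K$ with $3/(\eta^2K)<1-\theta$.

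Choose finitely many functionals $\varphi_j\in M^\perp$ of norm one such that $\max_j|\varphi_j(y)|\ge\dist(y,M)-\varepsilon/2$ on the unit ball of $Y$. The common kernel of $f_0$, $g_0$ and the $\varphi_j$ has finite codimension, so it is not isomorphic to a Hilbert space. It therefore contains a finite-dimensional subspace $W\supset M$ whose distance from Euclidean space exceeds $3K$.

Lemma~\ref{lem:sym} with $\rho=\sigma=2$ provides an extension $V=(Y+W)\oplus\ell_2^2$ whose norm is invariant under the orthogonal group of the second summand. Set
\[
M_1=W\oplus\ell_2^2,\qquad E=\spn\{e,u\}\oplus M_1\subset V.
\]
For $y$ in the unit ball of $Y$, the number $\dist(y,M_1)=\dist(y,W)$ differs from $\dist(y,M)$ by at most $\varepsilon/2$. We now regard $f_0$ and $g_0$ as functionals on $E$ which vanish on $\ell_2^2$. This does not increase their norms, and $M_1=\ker f_0\cap\ker g_0$.

\emph{Step 2: an eccentric second derivative.} By Alexandrov's theorem and homogeneity, the norm of $E^*$ has a second order expansion at a dense set of points of the unit sphere. Choose such a point $f$ which does not vanish on $\ell_2^2$. Take it so close to $f_0$ that $\|f-f_0\|\le\eta$ and $\|e'-e\|\le\eta$, where $e'$ is the unit vector with $Je'=f$. Then~\eqref{eq:taylor} holds with $e'$ in place of $e$ and some $Q\ge0$.

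We claim that $Q\ne0$. Write $f=f_1+f_2$, where $f_2\ne0$ is the component of $f$ on $\ell_2^2$, and let $f_3$ be the rotation of $f_2$ by a right angle. Then $\|f_1+f_2\cos t+f_3\sin t\|=1$ for all $t$. Comparing the coefficients of $t^2$ in~\eqref{eq:taylor} gives
\[
Q(f_3)=f_2(e')\ge1-\|f_1\|>0,
\]
since $f_1$ is the midpoint of the distinct unit vectors $f_1\pm f_2$ of the strictly convex space $E^*$.

By homogeneity $Q(f)=0$, so $Q$ is invariant under translation by multiples of $f$. Hence $Q$ does not vanish identically on $G=\{\xi\in E^*\colon\xi(e')=0\}=(E/\R e')^*$. For $w\in W$ we have $\|w-\lambda e'\|\ge|\lambda|f_0(e')\ge|\lambda|/2$, and so $\|w\|\le3\dist(w,\R e')$. Thus the distance of $G$ from Euclidean space exceeds $K$. If $\zeta$ and $\xi$ maximise and minimise $Q$ on the unit sphere of $G$, it follows that
\[
Q(\zeta)>0\qquad\text{and}\qquad Q(\xi)\le K^{-2}Q(\zeta).
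\]

\emph{Step 3: the perturbation.} By the parallelogram law we may choose the sign in $g=g_0\pm\eta\zeta$ so that $Q(g)\ge\eta^2Q(\zeta)$. Take a unit vector $z\in E$ with $\xi(z)=1$, and choose the sign in $u''=u\pm\eta z$ so that $|\xi(u'')|\ge\eta$. Put
\[
u'=u''-f(u'')e',\qquad M'=\ker f\cap\ker g\subset E.
\]
Then $f(u')=0$, $|\xi(u')|\ge\eta$ and $\|u'-u\|\le\eta(2+\|u\|)$. The operator
\[
Rv=v+(f-f_0)(v)\,e+(g-g_0)(v)\,u
\]
on $E$ satisfies $f_0\circ R=f$, $g_0\circ R=g$ and $\|R-I\|\le\eta(1+\|u\|)$. For small $\eta$ it is invertible and $M'=R^{-1}M_1$. Best approximations of vectors in the unit ball have norm at most $2$, so
\[
|\dist(y,M')-\dist(y,M_1)|\le2\max\{\|R-I\|,\|R^{-1}-I\|\}\qquad(y\in Y,\ \|y\|\le1).
\]
None of these bounds involves $K$ or $W$. We may therefore have chosen $\eta$ so small that $1/2\le g(u')\le3/2$ and that $(e',M',u')$ is a configuration which is $\varepsilon$-close to $\Gamma$. For this configuration Lemma~\ref{lem:second} gives $\psi(a)\ge ca^2$ for small $a$, and
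\[
\limsup_{a\downarrow0}\frac{s(a)}a\le\frac3{\eta^2K}<1-\theta.
\]
This is~\eqref{eq:goal}.
\end{proof}

When the type and cotype indices differ, we can say how slow the convergence has to be. For $1<\sigma<\rho<\infty$ we set
\[
\alpha=\alpha(\sigma,\rho):=\frac{\sigma-1}{\rho-\sigma}.
\]

\begin{theorem}\label{thm:B}
Let $X$ be a uniformly convex and uniformly smooth Banach space with $\sigma:=\sigma(X)<\rho:=\rho(X)$, and let $(\varepsilon_n)$ be a null sequence of positive numbers. Then there are a closed subspace $M$, a one-dimensional subspace $N$ and a point $x$ such that $\bar x\neq0$ and, for infinitely many $n$,
\[
\|x_n-\bar x\|\ge\varepsilon_n\,n^{-\alpha}\qquad\text{and}\qquad\Delta_n\ge\varepsilon_n\,n^{-\alpha\rho}.
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:local}(ii) we may pass to a separable subspace in which $\ell_\sigma$ and $\ell_\rho$ are finitely representable. We apply Proposition~\ref{prop:baire} with $\lambda_{k,n}=\varepsilon_{2n+1}n^{-\alpha}$ and $\mu_{k,n}=\varepsilon_{2n+1}n^{-\alpha\rho}$, and then Lemma~\ref{lem:slowest}. So, given a configuration $\Gamma=(e,M,u)$ in a finite-dimensional subspace $Y$, it suffices to find arbitrarily close configurations with
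\begin{equation}\label{eq:goalB}
\Lambda_n\ge cn^{-\alpha}\quad\text{and}\quad B_n\ge cn^{-\alpha\rho}\qquad\text{for infinitely many }n.
\end{equation}

\emph{Step 1: the perturbation.} Let $V$ be the extension of Lemma~\ref{lem:sym}, and let $H=M+\spn\{u,w_1,w_2\}$. For $t>0$ set
\[
M_t=M+\spn\{w_1-tu,\,w_2\},\qquad u_t=u+tw_2,\qquad e_t=(I-P_H)(e+tv_1+tv_2).
\]
Then $u_t\notin M_t$, $M_t+\R u_t=H$ and $e_t\neq0$, so $\Gamma_t=(e_t,M_t,u_t)$ is a configuration. As $t\to0$, we have $u_t\to u$, $e_t\to(I-P_H)e$ and $M_t\to M+\spn\{w_1,w_2\}$. The projection onto $Y$ is contractive. Hence $(I-P_H)e=e$, and the points of $Y$ have the same distance from the limit subspace as from $M$. So $\Gamma_t$ is as close to $\Gamma$ as we wish.

Fix $t$. From now on $h$, $\psi$ and $s$ refer to $\Gamma_t$, and constants may depend on $\Gamma_t$. Changing the sign of the $w_1$- or the $w_2$-coordinate is an isometry of $V$. By uniqueness of best approximations, both of these coordinates of $e_t$ vanish, since $w_1,w_2\in H$. Likewise the $w_2$-coordinate of $h(a)$ vanishes, since $w_2\in M_t$. The $v_1$- and $v_2$-coordinates of $e_t$ and of $h(a)$ are equal to $t$.

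\emph{Step 2: two estimates.} We have $au_t-(a/t)w_1\in M_t$. For $a>0$,~\eqref{eq:sym} therefore yields
\[
\|h(a)\|\le\bigl\|e_t+(a/t)w_1\bigr\|=\bigl\|e_t+\bigl((t^\rho+(a/t)^\rho)^{1/\rho}-t\bigr)v_1\bigr\|\le\|e_t\|+Ca^\rho.
\]
By convexity,
\begin{equation}\label{eq:flat}
\psi'(a)\le\psi(2a)/a\le Ca^{\rho-1}.
\end{equation}

Next let $0<a\le1$, $h=h(a)$ and $s=s(a)$. By~\eqref{eq:deriv} and $w_2\in M_t$ we have $\langle Jh,u\rangle=\psi'(a)$. Using~\eqref{eq:sym} again, we obtain
\begin{align*}
\|h\|\ge\|h-su_t\|&=\bigl\|h-su+t\bigl((1+s^\sigma)^{1/\sigma}-1\bigr)v_2\bigr\|\\
&\ge\|h\|-s\psi'(a)+\bigl((1+s^\sigma)^{1/\sigma}-1\bigr)\,t\langle Jh,v_2\rangle.
\end{align*}
The vector $h-tv_2$ is the midpoint of $h$ and $h-2tv_2$, which have the same norm. Hence $t\langle Jh,v_2\rangle\ge\|h\|-\|h-tv_2\|>0$. This also holds for $a=0$, so by continuity the last difference is bounded away from zero on $[0,1]$. As $s$ is bounded there, we conclude that
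\begin{equation}\label{eq:sharp}
s(a)^{\sigma-1}\le C\psi'(a)\qquad(0\le a\le1).
\end{equation}

\emph{Step 3: counting steps.} For large $i$ choose $b_i\in(0,1]$ with $\psi'(b_i)=2^{-i}$. Then $b_i$ decreases to zero, and $b_i\ge c\,2^{-i/(\rho-1)}$ by~\eqref{eq:flat}. Put $d_i=\kappa\,2^{-i/(\rho-1)}$, with $\kappa>0$ so small that $b_i>2\sum_{l\ge i}d_l$ for all large $i$. Then
\[
b_i-b_{i+1}\ge2d_i\qquad\text{for infinitely many }i.
\]
By~\eqref{eq:sharp}, on $[0,b_i]$ we have $s\le C2^{-i/(\sigma-1)}=C_1d_i^{1+1/\alpha}$. For a large $i$ as above let $n=\lfloor d_i^{-1/\alpha}/C_1\rfloor-1$, so that $d_i\ge cn^{-\alpha}$. From~\eqref{eq:add} we get $\Lambda_n\ge b_i-d_i\ge b_{i+1}+d_i$. Hence
\[
\Lambda_n\ge d_i\qquad\text{and}\qquad B_n\ge d_i\,\psi'(b_{i+1})=2^{-i-1}d_i=c\,d_i^{\rho},
\]
which proves~\eqref{eq:goalB}.
\end{proof}

The following upper bound shows that the exponents in Theorem~\ref{thm:B} are the right ones.

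\begin{proposition}\label{prop:upper}
Let $X$ be $\sigma$-smooth and $\rho$-convex with $\sigma<\rho$, and let $M+N$ be closed. For every $x\in X$ we have $\|x_n-\bar x\|=O(n^{-\alpha})$ and $\Delta_n=O(n^{-\alpha\rho})$. If $\bar x=0$, the convergence is linear.
\end{proposition}

\begin{proof}
We may assume that $x_n\ne\bar x$ for all $n$. Let $\gamma_n$ be the norm of $Jx_n$ on $M+N$. For $n\ge1$ the functional $Jx_n$ vanishes on the subspace used last. By the open mapping theorem, its norm on the other subspace is at least $c\gamma_n$.

For unit vectors $z,v$ and $0\le t\le1$, $\sigma$-smoothness gives $\|z-tv\|\le1-t\langle Jz,v\rangle+Ct^\sigma$. Taking $z=x_n/\|x_n\|$ and $t$ a small multiple of $\gamma_n^{1/(\sigma-1)}$, we obtain
\[
\Delta_n-\Delta_{n+1}\ge c\,\|x_n\|\,\gamma_n^{\sigma^*}.
\]
If $\bar x=0$, then $\gamma_n=1$ and $\Delta_n=\|x_n\|$ decays geometrically.

Let $\bar x\neq0$. The midpoint of $x_n$ and $\bar x$ has norm at least $\|\bar x\|$, so $\rho$-convexity gives $\|x_n-\bar x\|^\rho\le C\Delta_n$. Therefore
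\[
\Delta_n\le\langle Jx_n,x_n-\bar x\rangle\le C\gamma_n\Delta_n^{1/\rho}.
\]
Since $\sigma^*/\rho^*=1+1/(\alpha\rho)$, we arrive at $\Delta_{n+1}\le\Delta_n-c\Delta_n^{1+1/(\alpha\rho)}$. So $\Delta_n^{-1/(\alpha\rho)}$ grows by at least a fixed amount in each step, and both bounds follow.
\end{proof}

\begin{corollary}
Let $X$ be $\sigma(X)$-smooth and $\rho(X)$-convex with $\sigma(X)<\rho(X)$, and let $\alpha=\alpha(\sigma(X),\rho(X))$. The alternating algorithm converges at the rate $O(n^{-\alpha})$ for all pairs with closed sum and all initial points. There is no equivalent uniformly convex and uniformly smooth norm, and no null sequence $(\varepsilon_n)$, for which this holds with $O(\varepsilon_nn^{-\alpha})$.
\end{corollary}

\begin{proof}
Combine Proposition~\ref{prop:upper} with Theorem~\ref{thm:B}, applied to the new norm and to $(\sqrt{\varepsilon_n})$.
\end{proof}

\begin{remark}
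The corollary applies to infinite-dimensional $L_r$-spaces and to the Schatten classes $S_r$. The exponent which no renorming improves is $1/(r-2)$ for $2<r<\infty$ and $(r-1)/(2-r)$ for $1<r<2$. A superreflexive Banach lattice has, for all $1<\sigma<\sigma(X)$ and $\rho>\rho(X)$, an equivalent norm which is both $\sigma$-smooth and $\rho$-convex; see~\cite[Section~1.f]{LT}. For such lattices with distinct indices, $\alpha(\sigma(X),\rho(X))$ is therefore the supremum of the exponents obtainable by renorming. For general spaces we have shown only that it is an upper bound for these exponents.
\end{remark}

The subspace $M$ in Theorems~\ref{thm:A} and~\ref{thm:B} cannot in general be taken finite-dimensional.

\begin{example}\label{ex}
Let $2<r<\infty$ and equip $\ell_r$ with the equivalent norm
\[
\|x\|=\Bigl(\|x\|_r^2+\sum_{i\ge1}2^{-i}x(i)^2\Bigr)^{1/2}.
\]
This space is isometric to a subspace of $\ell_r\oplus_2\ell_2$, so it is uniformly convex and $2$-smooth. On a finite-dimensional subspace, $\|\cdot\|^2$ is the sum of a convex function and a positive definite quadratic form, so every such subspace is $2$-convex. If $M$ and $N$ are finite-dimensional, Theorem~\ref{thm:BM} applied to $\R x+M+N$ shows that the algorithm converges linearly. Nevertheless, by Theorem~\ref{thm:B} the worst-case rate for pairs with closed sum is no better than $n^{-1/(r-2)}$.
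\end{example}

\section{Consequences for iterated Bregman projections}

Fix $1<p<\infty$ and let $j_p(y)=\|y\|^{p-1}Jy$, with $j_p(0)=0$. The Bregman distance is
\[
D_p(z,y)=\tfrac1p\|z\|^p-\tfrac1p\|y\|^p-\langle j_p(y),z-y\rangle.
\]
The Bregman projection $\Pi^p_My$ minimises $D_p(\cdot,y)$ over $M$, and the minimum is denoted by $D_p(M,y)$. Following~\cite{BM}, a pair $(M,N)$ is \emph{linear Bregman regular} if there is a $\kappa$ such that
\[
D_p(M\cap N,y)\le\kappa\max\{D_p(M,y),D_p(N,y)\}\qquad\text{for all }y\in X.
\]
For a pair with closed sum we consider
\[
y_0:=y,\qquad y_{2n+1}:=\Pi^p_My_{2n},\qquad y_{2n+2}:=\Pi^p_Ny_{2n+1},\qquad\bar y:=\Pi^p_{M\cap N}y.
\]

We use the duality of~\cite[Section~5]{BM}, which rests on Alber's identity $j_p\circ\Pi_M^p=(I-P_{M^\perp})\circ j_p$; see~\cite{Alb}. The sum $M+N$ is closed if and only if $M^\perp+N^\perp$ is closed, and then the latter is $(M\cap N)^\perp$. Hence $x_n=j_p(y_n)$ is the sequence~\eqref{eq:alg} for the pair $(M^\perp,N^\perp)$ in $X^*$, and $\bar x=j_p(\bar y)$. Since $x_n-\bar x$ vanishes at $\bar y$, we obtain
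\begin{equation}\label{eq:dual}
D_p(\bar y,y_n)=\frac1{p^*}\bigl(\|x_n\|^{p^*}-\|\bar x\|^{p^*}\bigr),\qquad\|y_n-\bar y\|\ge\|x_n\|^{p^*-1}-\|\bar x\|^{p^*-1}.
\end{equation}
If $\bar x\ne0$, both right-hand sides are comparable with $\Delta_n$.

\begin{theorem}\label{thm:breg}
Let $X$ be a uniformly convex and uniformly smooth Banach space and let $1<p<\infty$.
\begin{enumerate}[(i)]
\item If $X$ is not isomorphic to a Hilbert space, there are a closed subspace $M$, a closed hyperplane $N$ and a point $y$ with
\[
\limsup_{n\to\infty}D_p(\bar y,y_n)^{1/n}=\limsup_{n\to\infty}\|y_n-\bar y\|^{1/n}=1.
\]
The pair $(M,N)$ has closed sum and is not linear Bregman regular.
\item Let $\sigma=\sigma(X)<\rho=\rho(X)$ and let $(\varepsilon_n)$ be a positive null sequence. Then $M$, $N$ and $y$ can be chosen so that $D_p(\bar y,y_n)\ge\varepsilon_nn^{-\sigma/(\rho-\sigma)}$ for infinitely many $n$.
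\item If $X$ is $\sigma$-smooth and $\rho$-convex with $\sigma<\rho$, then $D_p(\bar y,y_n)=O(n^{-\sigma/(\rho-\sigma)})$ for every pair with closed sum and every $y$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), apply Theorem~\ref{thm:A} to $X^*$, let $M$ and $N$ be the annihilators in $X$ of the resulting subspaces, and use~\eqref{eq:dual}. Suppose that $(M,N)$ were linear Bregman regular. We argue as in the proof of~\cite[Theorem~4.6]{BM}. For $n\ge1$ we have $\Pi^p_{M\cap N}y_n=\bar y$ and $\max\{D_p(M,y_n),D_p(N,y_n)\}=D_p(y_{n+1},y_n)$. Hence
\[
D_p(\bar y,y_{n+1})=D_p(\bar y,y_n)-D_p(y_{n+1},y_n)\le(1-1/\kappa)\,D_p(\bar y,y_n),
\]
which is a contradiction.

In (ii), the space $X^*$ has type index $\rho^*$ and cotype index $\sigma^*$ by Theorem~\ref{thm:local}(iii). In (iii), it is $\rho^*$-smooth and $\sigma^*$-convex. Since $\sigma^*\,\alpha(\rho^*,\sigma^*)=\sigma/(\rho-\sigma)$, the two assertions follow from~\eqref{eq:dual}, using Theorem~\ref{thm:B} for the sequence $(\sqrt{\varepsilon_n})$ and Proposition~\ref{prop:upper}, respectively.
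\end{proof}

We can now state the converse to Theorem~\ref{thm:BM}. The Bregman notions below are taken with $p=2$, and the constants may depend on the pair and on the initial point.

\begin{corollary}\label{cor:char}
For an arbitrary real Banach space $X$ the following assertions are equivalent.
\begin{enumerate}[(i)]
\item $X$ is isomorphic to a Hilbert space.
\item For some equivalent uniformly convex and uniformly smooth norm, the alternating algorithm converges linearly for all pairs with closed sum and all initial points.
\item For some such norm, the iterated Bregman projections converge linearly for all pairs with closed sum and all initial points.
\item For some such norm, every pair with closed sum is linear Bregman regular.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:BM}, applied to a Hilbertian norm, shows that (i) implies the other assertions. The converse implications are Theorem~\ref{thm:A} and Theorem~\ref{thm:breg}(i).
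\end{proof}

\end{document}
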